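# Posterior rates for composite quantile regression when the true asymmetries are off the grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian composite quantile regression models the error density as a mixture of asymmetric Laplace densities whose asymmetry parameters are $K$ equidistant points of an interval. We study the posterior when $K$ has a prior and the true error density is a mixture of $m$ asymmetric Laplace densities with a common scale and arbitrary asymmetry parameters. For bounded random covariates and priors satisfying two-sided tail conditions, we find the exponent of the Hellinger rate for every such mixture outside the model. If the true asymmetries are distinct points of the interval that lie on no common grid, the exponent is $(4\omega+1)/(9\omega+2)$, where $\omega$ is the Diophantine type of their relative positions. The lower bound holds along a subsequence in general. For almost all positions, the rate is $n^{-(4m+1)/(9m+2)}$ along the full sequence, up to logarithmic factors. If all asymmetries lie in the interval and one is repeated, the exponent is $4/9$, or $3/7$ when an endpoint is repeated. If one lies outside the interval, it is $2/5$.

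**Keywords:** Composite quantile regression; convergence rates; Diophantine approximation; lower bounds; mixture of finite mixtures.

## 1. Introduction

Quantile regression at level $\tau\in(0,1)$ minimizes the check loss $\rho_\tau(y)=y\{\tau-1(y<0)\}$ of the residuals. Composite quantile regression (Zou and Yuan 2008) combines several levels, with one slope vector and a separate intercept for each level. Its Bayesian counterpart (BCQR), due to Huang and Chen (2015), uses the asymmetric Laplace density (ALD)

$$\psi_{\sigma,\tau}(y)=\frac{\tau(1-\tau)}{\sigma}\exp\{-\rho_\tau(y)/\sigma\}$$

and gives the error $Y-\boldsymbol x^\top\boldsymbol\beta$ the density

$$f=\sum_j w_j\,\psi_{\sigma,\tau_j}(\cdot-\theta_j). \tag{1}$$

Arnroth and Jin (2025) put a prior on the number $K$ of components and take the $\tau_j$ to be $K$ equidistant points of an interval $[\underline\tau,\overline\tau]$. They obtain the Hellinger rate $n^{-1/2}\log n$ when the true error density is a finite ALD mixture whose asymmetry parameters form such a grid. They suggest modifying the grid assumption by means of a Lipschitz bound in $\tau$, and they list its relaxation as an open problem.

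We ask what the rate is without the grid assumption. The prior can change the asymmetry parameters only by changing $K$, and each grid point serves only one component. The posterior therefore has to find a $K$ whose grid passes close to all the true asymmetries at once, and it pays for every component it adds. This is a problem of simultaneous rational approximation.

Under the conditions of Section 2, we answer the question for every finite ALD mixture with a common scale. In the table, a rate $n^{-\gamma}$ is recorded by its exponent $\gamma$.

| True asymmetries $t_1,\dots,t_m$ | Exponent |
|---|---|
| Distinct, in $[\underline\tau,\overline\tau]$, on no common grid, of type $\omega\in[1,\infty]$ | $(4\omega+1)/(9\omega+2)$ |
| Almost every point of $[\underline\tau,\overline\tau]^m$ | $(4m+1)/(9m+2)$ |
| In $[\underline\tau,\overline\tau]$, with a repeated value but no repeated endpoint | $4/9$ |
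| In $[\underline\tau,\overline\tau]$, with a repeated endpoint | $3/7$ |
| Not all in $[\underline\tau,\overline\tau]$ | $2/5$ |

Each entry has a matching lower bound, which in the first row holds along a subsequence. The remaining possibility is that the $t_i$ are distinct points of one grid. The truth then belongs to the model and the rate is nearly parametric. In all other cases the exponent is at most $5/11$.

Earlier results on Laplace-type mixtures give upper bounds for a fixed kernel shape. Scricciolo (2011) and Kruijer, Rousseau, and van der Vaart (2010) treat exponential power kernels. Gao and van der Vaart (2016) obtain the exponent $3/8$ for Dirichlet mixtures of Laplace densities with a compactly supported mixing distribution. Bariletto et al. (2026) prove inverse bounds for location mixtures with an unknown common scale. Cai, Campbell, and Broderick (2021) show that a misspecified kernel makes the posterior number of components diverge. Here we also find its order of growth in the last four rows of the table.

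Two works on other models are close in spirit. Van der Pas and Ročková (2017) bound the posterior rate of equispaced histograms through the smallest grid that contains all the true jumps, which corresponds to our nearly parametric case. Johnstone and Raimondo (2004) show that Diophantine approximation governs minimax rates in boxcar deconvolution. There the arithmetic comes from the observation operator, whereas here it comes from the prior.

The main work is to determine how well a mixture on a given grid can approximate the truth. Rounding the $t_i$ to the grid is far from optimal, because the spare components can remove most of the rounding error. For the lower bound we use the classical device of integrating a squared polynomial against a mixing measure (Lindsay 1989; Wu and Yang 2020). The additional ingredient is a bound on the total weight of the kinks of (1) away from the true locations, with the correct polynomial dependence on $K$.

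Section 2 gives the model and assumptions. Section 3 states the approximation theorem and a general posterior bound. Section 4 gives the explicit rates, and Section 5 discusses them. All proofs are in the Supplemental.

## 2. Preliminaries

Fix $0<\underline\tau<\overline\tau<1$ and put $R=\overline\tau-\underline\tau$. We take the equidistant grid to contain both endpoints. Thus, for an integer $q\ge1$, let $\mathscr F_q$ be the set of mixtures (1) with

$$\tau_j=\underline\tau+jR/q,\qquad j=0,\dots,q,$$

and arbitrary weights, intercepts and scale. These mixtures have $K=q+1$ components.

We observe $n$ independent copies of $(\boldsymbol x,Y)$. The covariate $\boldsymbol x\in\mathbb R^p$ is bounded, and $Y-\boldsymbol x^\top\boldsymbol\beta_0$ is independent of $\boldsymbol x$ with density

$$f_0=\sum_{i=1}^m w_i^0\,\psi_{\sigma_0,t_i}(\cdot-z_i). \tag{2}$$

Here $w_i^0>0$, and the pairs $(t_i,z_i)\in(0,1)\times\mathbb R$ are distinct.

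The prior has the hierarchical form of Arnroth and Jin (2025, Section 3.2):

- $K\ge2$, $\sigma$ and $\boldsymbol\beta$ are independent;
- given $K=k$, $\sigma$ and $\boldsymbol\beta$, the weights are Dirichlet and the $k$ intercepts are i.i.d., independently of the weights;
- the error density is the resulting member of $\mathscr F_{k-1}$.

Throughout we assume the following, for some positive constants $B,b_1,\dots,b_{10}$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

**(A)** The prior of $\sigma$ has a continuous positive density on $(0,\infty)$. Its distribution function satisfies $G(s)\lesssim\exp(-b_1s^{-b_2})$ as $s\to0$ and $1-G(s)\lesssim s^{-b_3}$ as $s\to\infty$.

**(B)** The prior of $\boldsymbol\beta$ is supported on $[-B,B]^p$ and has a density bounded away from zero near $\boldsymbol\beta_0\in(-B,B)^p$.

**(C)** $e^{-b_4k\log k}\lesssim\Pi(K=k)\lesssim e^{-b_5k}$ for $k\ge2$.

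**(D)** Given $K=k$, the Dirichlet parameters satisfy $k^{-b_6}\lesssim\alpha_{j,k}\lesssim1$.

**(E)** The intercepts have a fixed density that is $\gtrsim\exp(-b_7|\theta|^{b_8})$ on $\mathbb R$, and $\Pi(|\theta_j|>t)\lesssim\exp(-b_9t^{b_{10}})$.

The upper tail bounds are those of Arnroth and Jin. The lower bounds are stronger than theirs, because the posterior must now use a growing number of components. The conditions allow an inverse gamma scale, a shifted Poisson or geometric $K$, uniform weights and normal intercepts.

Let $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $d_H^2(f,g)\le\|f-g\|_1\le2d_H(f,g)$. The loss is the Hellinger distance between the joint laws of $(\boldsymbol x,Y)$,

$$D=\big\{E_{\boldsymbol x}\,d_H^2\big(f(\cdot-\boldsymbol x^\top\boldsymbol\beta),\,f_0(\cdot-\boldsymbol x^\top\boldsymbol\beta_0)\big)\big\}^{1/2}.$$

The posterior is denoted by $\Pi_n$, and limits of posterior probabilities are in probability under the true law. A function $Z$ of the parameters has *posterior order* $a_n$ if, for some constant $\kappa$,

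$$\Pi_n\{a_n(\log n)^{-\kappa}\le Z\le a_n(\log n)^{\kappa}\}\to1.$$

For a vector $\boldsymbol u$, let $|\boldsymbol u|$ be its maximum norm and $\|\boldsymbol u\|_{\mathbb Z}$ its distance, in that norm, to the nearest integer vector.

## 3. Arbitrary asymmetry

Let $\xi_i=(t_i-\underline\tau)/R$ be the relative position of $t_i$, and let $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$. Exactly one of four cases holds, and each defines a sequence $\eta_q$.

- **Case I.** The $t_i$ are distinct and lie in $[\underline\tau,\overline\tau]$. Put $\eta_q=q^{-2}\|q\boldsymbol\xi\|_{\mathbb Z}$.
- **Case II.** The $t_i$ lie in $[\underline\tau,\overline\tau]$ and some value is repeated, but neither endpoint is. Put $\eta_q=q^{-2}$.
- **Case III.** The $t_i$ lie in $[\underline\tau,\overline\tau]$ and an endpoint is repeated. Put $\eta_q=q^{-1}$.
- **Case IV.** Some $t_i$ lies outside $[\underline\tau,\overline\tau]$. Put $\eta_q=1$.

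Informally, $\eta_q$ is the absolute bias plus the variance incurred when each $t_i$ is replaced by a distribution on its own grid points. The approximation error turns out to be smaller by a factor $q^2$. Put

$$e_q=q^{-2}\eta_q.$$

**Theorem 1.** *Let $f_0$ be as in (2). There are $c,C>0$, depending only on $f_0,\underline\tau,\overline\tau$, such that the following hold.*

*(a) If $e_q>0$, then every $f\in\mathscr F_q$ satisfies*
$$\|f-f_0\|_1\ge c\,e_q\{\log(3/e_q)\}^{-C}.$$

*(b) If $T\ge C$ and $q\ge T^3$, then some $f\in\mathscr F_q$ with $c\le\sigma\le C$ and $\max_j|\theta_j|\le CT$ satisfies*
$$d_H(f,f_0)\le CT^6e_q+C\exp(-cT).$$

Parts (a) and (b) are proved in Sections S1 and S2. The next theorem says that the posterior minimizes $e_q^2+q/n$ over $q=K-1$, up to a logarithmic factor.

**Theorem 2.** *Let $f_0$ be as in (2), assume (A)–(E), and put*
$$r_n^2=\min_{q\ge1}\,(e_q^2+q/n).$$
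*There is a constant $\kappa$ such that, with posterior probability tending to one,*
$$D\le r_n(\log n)^\kappa,\qquad K\le nr_n^2(\log n)^\kappa,\qquad e_{K-1}\le r_n(\log n)^\kappa. \tag{3}$$

See Section S3 for the proof.

**Remark.** In Case I, rounding and the Lipschitz bound give an $L_1$ error of order $q^{-1}\|q\boldsymbol\xi\|_{\mathbb Z}$. Theorem 1 gains three powers of $q$ and shows that no further power can be gained. One power comes from splitting each component between two neighbouring levels. The other two come from lowering $\sigma$ slightly. This makes the remaining error a positive continuous mixture, which the spare components can approximate.

## 4. Explicit rates

### 4.1. Distinct asymmetries

If Case I holds and $\boldsymbol\xi\in\mathbb Q^m$, then $e_q=0$ for some $q$, so $r_n\asymp n^{-1/2}$. This is essentially the situation of Arnroth and Jin (2025). For $\boldsymbol\xi\notin\mathbb Q^m$, define the *Diophantine type*

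$$\omega=\sup\big\{v>0:\ 0<\|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}\le|\boldsymbol h|^{-v}\text{ for infinitely many }\boldsymbol h\in\mathbb Z^m\big\}.$$

Rational relations among the $\xi_i$ are allowed. By Dirichlet's theorem, $\omega\in[1,\infty]$.

**Theorem 3.** *Let $f_0$ be as in (2) and assume (A)–(E). Suppose that Case I holds with $\boldsymbol\xi\notin\mathbb Q^m$.*

*(a) Let $\gamma=(4\omega+1)/(9\omega+2)$, with $\gamma=4/9$ if $\omega=\infty$. For every $\epsilon>0$,*
$$\Pi_n(D>n^{-\gamma+\epsilon})\to0,$$
*and, along a deterministic subsequence,*
$$\Pi_n(D\le n^{-\gamma-\epsilon})\to0.$$

*(b) Suppose that, for some $c>0$, all integers $q\ge1$ and all nonzero $\boldsymbol h\in\mathbb Z^m$,*
$$\|q\boldsymbol\xi\|_{\mathbb Z}\ge\frac{c}{q^{1/m}\log^2(3q)},\qquad \|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}\ge\frac{c}{|\boldsymbol h|^m\log^2(3|\boldsymbol h|)}. \tag{4}$$
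*This holds for Lebesgue almost every $\boldsymbol\xi\in[0,1]^m$. Then $D$ has posterior order $n^{-(4m+1)/(9m+2)}$ and $K$ has posterior order $N_n=n^{m/(9m+2)}$.*

*Moreover, for some $\kappa$ there are deterministic sets $S_n$ of at most $(\log n)^\kappa$ integers, any two at least $N_n(\log n)^{-\kappa}$ apart, such that $\Pi_n(K-1\in S_n)\to1$.*

See Section S4 for the proof.

**Remark.** For $m=1$, the number $\omega+1$ is the irrationality exponent of $\xi_1$, which takes every value in $[2,\infty]$. A single ALD therefore produces every exponent in $[4/9,5/11]$. Quadratic irrationals satisfy (4). For example, $[\underline\tau,\overline\tau]=[0.1,0.9]$ and $t_1=1/\sqrt2$ give the exponent $5/11$.

Very good rational approximations make the exponent worse. If $\xi_1$ is extremely close to a fraction, then for a long range of $q$ no grid comes closer to $\xi_1$ than that fraction does.

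### 4.2. Repeated or out-of-range asymmetries

**Theorem 4.** *Let $f_0$ be as in (2) and assume (A)–(E). In Cases II, III and IV, respectively, $D$ has posterior order*
$$n^{-4/9},\qquad n^{-3/7},\qquad n^{-2/5},$$
*and $K$ has posterior order $n^{1/9}$, $n^{1/7}$, $n^{1/5}$.*

See Section S4 for the proof. Case II includes a mixture of two ordinary Laplace densities with the same scale and different centres, whenever $\underline\tau<1/2<\overline\tau$.

## 5. Discussion

Under (A)–(E), and among the densities (2), BCQR has a nearly parametric Hellinger rate exactly when the true asymmetries are distinct points of a common grid. The assumption of Arnroth and Jin (2025) can thus be weakened from a full grid to a subset of a grid, but no further without a polynomial loss. Under (4), the posterior of $K-1$ concentrates on a few good common denominators for $\xi_1,\dots,\xi_m$, so $K$ should not be read as an estimate of $m$.

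The results are asymptotic, and the growth of $K$ is slow, for example $n^{1/11}$ for a typical single ALD. We have not determined the powers of the logarithms. The lower bounds concern the density, and they do not imply a slow rate for $\boldsymbol\beta$.

## Supplemental

Positive constants $c,C$ may change from line to line. In Sections S1 and S2 they depend only on $f_0,\underline\tau,\overline\tau$, and we rescale $y$ so that $\sigma_0=1$.

### S1. Proof of Theorem 1(a)

Let $f=\sum_jw_j\psi_j\in\mathscr F_q$, where $\psi_j=\psi_{\sigma,\tau_j}(\cdot-\theta_j)$. Suppose that $\|f-f_0\|_1\le\varepsilon$ for some $\varepsilon\in(0,1/3]$. Put

$$k=q+1,\qquad\lambda=1/\sigma,\qquad L=\lceil\log(1/\varepsilon)\rceil,\qquad A=4m+18,\qquad\zeta=k^2L^A\varepsilon.$$

We prove that

$$\eta_q\le C\zeta. \tag{S1}$$

This implies the theorem. Indeed, take $\varepsilon=c'e_q\{\log(3/e_q)\}^{-A}$ with $c'\le1/3$. Then $L\le C\log(1/c')\log(3/e_q)$, so (S1) gives $1\le Cc'\log^A(1/c')$, which is false for small $c'$.

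Since $\eta_q\le1$, we may assume that $\zeta$ is below a sufficiently small constant. In Steps 1–4, fix a point $y_*\notin\{z_1,\dots,z_m\}$ and an interval $J=[y_*-2\ell,y_*+2\ell]$ containing no $z_i$. We will use at most three such points, chosen in terms of $f_0$ alone.

**Step 1. The scale is bounded above and below.** Divide an interval $I$ into $2k$ equal open cells. At least $k$ of them contain no $\theta_j$. Place a rescaled copy of a fixed smooth, compactly supported density inside $k$ such cells, and average. This gives a probability density $b_I$ on $I$ that vanishes near every $\theta_j$ and satisfies

$$\|b_I\|_\infty\le C/|I|,\qquad\|b_I''\|_\infty\le Ck^2/|I|^3.$$

We have $\int b_Jf\ge\min_Jf_0-C\varepsilon\ge c$. Since $f\le\lambda/4$, it follows that $\lambda\ge c$. Away from the $\theta_j$ we have $f''\ge c\lambda^2f$. Hence

$$c\lambda^2\le\int b_Jf''=\int b_Jf_0''+\int b_J''(f-f_0)\le C+Ck^2\varepsilon\le C.$$

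Thus $\lambda\asymp1$.

**Step 2. Derivatives of the smooth part.** For $r=0,\dots,L$, define

$$J_r=\{y:|y-y_*|\le\ell(1+r/L)\},\qquad W_r=\sum_{\theta_j\in J_r}w_j,\qquad g_r=\sum_{\theta_j\notin J_r}w_j\psi_j-f_0.$$

On $J_r$, each term of $g_r$ is an exponential function with bounded rate. Therefore $|g_r^{(d)}|\le C^{d+1}$ there, for all $d$. Also $\int_{J_r}|g_r|\le\varepsilon+W_r$. We claim that, for each fixed $d$,

$$\sup_{J_r}|g_r^{(d)}|\le C_dL^{2d+2}(\varepsilon+W_r). \tag{S2}$$

Let $P$ be the Taylor polynomial of $g_r$ at $y_*$ of degree $N$, where $N$ is a sufficiently large multiple of $L$. Then $g_r-P$ and its first $d$ derivatives are bounded by $\exp(-L)\le\varepsilon$ on $J_r$.

Markov's inequality for polynomials states that $\sup_{J_r}|P'|\le2N^2|J_r|^{-1}\sup_{J_r}|P|$. It implies that $|P|$ is at least half its maximum on an interval of length $|J_r|/(4N^2)$. Hence $\sup_{J_r}|P|\le CN^2\int_{J_r}|P|$. Applying Markov's inequality $d$ more times proves (S2).

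**Step 3. The kinks near $y_*$ have small total weight.** Fix $r<L$. In the sense of distributions on the interior of $J_{r+1}$,

$$(f-f_0)''=a-\lambda^2\sum_j\tau_j(1-\tau_j)w_j\delta_{\theta_j}, \tag{S3}$$

where $a$ is the pointwise second derivative. The pointwise second derivative of each $\psi_j$ has total variation at most $C$. By (S2) with $d=3$, the total variation of $a$ on $J_{r+1}$ is therefore

$$V\le CL^8(\varepsilon+W_{r+1}).$$

Choose a smooth $\phi$ with $0\le\phi\le1$, equal to one on $J_r$, supported in the interior of $J_{r+1}$, and with $|\phi''|\le CL^2$. Divide $J_{r+1}$ into $M$ equal intervals $I_1,\dots,I_M$ and put

$$\tilde\phi=\sum_{i=1}^M\Big(\int_{I_i}\phi\Big)b_{I_i}.$$

Then $\tilde\phi$ vanishes at every $\theta_j$, and $|\tilde\phi''|\le Ck^2M^2$. The functions $\phi$ and $\tilde\phi$ are nonnegative and have the same integral, at most $|I_i|$, over each $I_i$. Consequently $|\int(\phi-\tilde\phi)a|\le CV/M$.

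Testing (S3) against $\phi-\tilde\phi$ now gives

$$W_r\le\frac{CL^8}{M}(\varepsilon+W_{r+1})+C(L^2+k^2M^2)\varepsilon.$$

Take $M$ to be a large multiple of $L^8$. Then $W_r\le W_{r+1}/3+Ck^2L^{16}\varepsilon$. Iterating, and using $W_L\le1$ and $3^{-L}\le\varepsilon$, we obtain

$$W_0\le Ck^2L^{16}\varepsilon. \tag{S4}$$

**Step 4. The logarithmic slopes.** Put $\mu_j(y)=-\lambda\tau_j$ if $\theta_j<y$, and $\mu_j(y)=\lambda(1-\tau_j)$ otherwise. Define the positive measure

$$\nu_y=\sum_jw_j\psi_j(y)\,\delta_{\mu_j(y)}.$$

Define $\nu_y^0$ in the same way from $f_0$, and let $E_y$ be its support. This set has at most $m$ points, each of the form $-t_i$ or $1-t_i$.

The $d$th moment of $\nu_{y_*}-\nu^0_{y_*}$ is $g_0^{(d)}(y_*)+O(W_0)$. By (S2) and (S4), it is $O(\zeta)$ for $0\le d\le2m$.

Let $\mathcal T=\{t_1,\dots,t_m\}$, and choose $d_0>0$ so that distinct points of $\mathcal T\cup\{0,1\}$ are at least $8d_0$ apart. For $y=y_*$, $\mu_0\in E_y$ and $U=(\mu_0-d_0,\mu_0+d_0)$, we have

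$$\int\operatorname{dist}(\mu,E_y)^2\,d\nu_y\le C\zeta,\qquad\nu_y(U)\ge c,\qquad\Big|\int_U(\mu-\mu_0)\,d\nu_y\Big|\le C\zeta. \tag{S5}$$

The first bound follows by integrating $\prod_{\mu'\in E_y}(\mu-\mu')^2$. For the other two, let $\varphi$ be $1_U$ or $(\mu-\mu_0)1_U$. Take the Hermite polynomial of degree at most $2m-1$ that matches $\varphi$ and $\varphi'$ on $E_y$. On the bounded range of the slopes, it differs from $\varphi$ by at most $C\operatorname{dist}(\mu,E_y)^2$. Hence $\int\varphi\,d(\nu_y-\nu_y^0)=O(\zeta)$, which proves (S5).

**Step 5. Eliminating the scale.** Fix $y_-<\min_iz_i$ and $y_+>\max_iz_i$. Then $E_{y_+}=-\mathcal T$ and $E_{y_-}=1-\mathcal T$.

An index with $\theta_j\ge y_+$ has $\mu_j(y_+)>0$. By (S5), such indices contribute at most $C\zeta$ to the mass of $\nu_{y_+}$. By monotonicity of $\psi_j$, the same holds for $\nu_y$ with $y\le y_+$. The indices with $\theta_j<y_-$ are treated symmetrically.

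We discard both groups, which preserves (S5) at the chosen points of $[y_-,y_+]$. Every remaining index satisfies

$$\psi_j\asymp1\text{ on }[y_-,y_+],\qquad\mu_j(y_+)=-\lambda\tau_j,\qquad\mu_j(y_-)=\lambda(1-\tau_j).$$

For these indices put $\Delta_j=\operatorname{dist}(\lambda\tau_j,\mathcal T)+\operatorname{dist}(\lambda(1-\tau_j),1-\mathcal T)$. By (S5), $\sum w_j\Delta_j^2\le C\zeta$. Also by (S5), the indices with $|\lambda\tau_j-\max\mathcal T|<d_0$ have total weight at least $c$, so one of them has $\Delta_j\le C\sqrt\zeta$. For this index,

$$\lambda=\lambda\tau_j+\lambda(1-\tau_j)\ge\max\mathcal T+(1-\max\mathcal T)-\Delta_j\ge1-C\sqrt\zeta.$$

The same argument with $\min\mathcal T$ gives $\lambda\le1+C\sqrt\zeta$. Therefore $|\lambda-1|<d_0/2$ and

$$\sum w_j\operatorname{dist}(\tau_j,\mathcal T)^2\le C\zeta. \tag{S6}$$

We also discard the indices with $\operatorname{dist}(\tau_j,\mathcal T)\ge d_0/2$. Their total weight is $O(\zeta)$, so (S5) is again preserved.

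Fix $t\in\mathcal T$, and let $\mathcal C$ be the set of remaining indices with $|\tau_j-t|<d_0/2$. Among the remaining indices, these are exactly the ones whose slope at $y_+$ is within $d_0$ of $-t$. They are also exactly the ones whose slope at $y_-$ is within $d_0$ of $1-t$.

Let $\pi^\pm$ be the probability vectors on $\mathcal C$ proportional to $w_j\psi_j(y_\pm)$. By (S5), $\pi_j^\pm\asymp w_j$ and

$$\lambda\sum\pi_j^+\tau_j=t+O(\zeta),\qquad\lambda\Big(1-\sum\pi_j^-\tau_j\Big)=1-t+O(\zeta).$$

Multiply the first relation by $1-t$ and the second by $t$, subtract, and divide by $\lambda$. With (S6), this shows that the probability vector $\pi=(1-t)\pi^++t\pi^-$ satisfies

$$\pi_j\asymp w_j,\qquad\Big|\sum_{\mathcal C}\pi_j(\tau_j-t)\Big|\le C\zeta,\qquad\sum_{\mathcal C}\pi_j(\tau_j-t)^2\le C\zeta. \tag{S7}$$

**Step 6. The four cases.** In Case I, take $t=t_i$ and consecutive grid points $\tau'\le t\le\tau''$. No grid point lies strictly between them, so (S7) gives

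$$0\le\sum\pi_j(\tau_j-\tau')(\tau_j-\tau'')=-(t-\tau')(\tau''-t)+O(\zeta).$$

Since $(t-\tau')(\tau''-t)\ge\frac12R^2q^{-2}\|q\xi_i\|_{\mathbb Z}$, maximizing over $i$ proves (S1).

In Cases II and III, let $t=t_i=t_{i'}$ with $z_i<z_{i'}$, choosing $t$ to be an endpoint in Case III. Take $y\in(z_i,z_{i'})$ different from all true locations. Then $E_y$ contains both $-t$ and $1-t$.

A remaining index whose slope is within $d_0$ of either value belongs to $\mathcal C$. By (S5), $\mathcal C$ therefore has two disjoint subsets of weight at least $c$. Hence $\max_j\pi_j\le1-c$.

At most one grid point is at distance less than $R/(2q)$ from $t$. The second moment in (S7) is thus at least $cq^{-2}$, which settles Case II. In Case III all the differences $\tau_j-t$ have the same sign, so the first moment is at least $c/q$ in absolute value.

In Case IV, take $t\notin[\underline\tau,\overline\tau]$. The second moment in (S7) is then at least $c$. This proves (S1) in all cases. ∎

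### S2. Proof of Theorem 1(b)

If $\eta_q=0$, then $f_0\in\mathscr F_q$ and there is nothing to prove. Otherwise we choose a large constant $C_1$, then a small constant $c_1\le1$, and finally require $T$ to be large.

**Step 1. The scale and the grid points.** In Cases I–III, put

$$s_i=t_i,\qquad\epsilon=C_1T\eta_q,\qquad\sigma=1-\epsilon.$$

Since $\eta_q\le1/q\le T^{-3}$, we have $\sigma\in[1/2,1]$. In Case IV, put

$$s_i=(\underline\tau+\overline\tau)/2,\qquad\epsilon=1,\qquad\sigma=\tfrac12\min(\underline\tau,1-\overline\tau).$$

Choose probability vectors $\pi^{(1)},\dots,\pi^{(m)}$ on the grid with disjoint supports. We require $\pi^{(i)}$ to be supported on at most two points within $C/q$ of $s_i$, and

$$\Big|\sum_j\pi^{(i)}_j(\tau_j-s_i)\Big|+\sum_j\pi^{(i)}_j(\tau_j-s_i)^2\le C\min(\eta_q,1/q). \tag{S8}$$

Since $q$ is large, the following choices work.

- In Case I, use the two neighbours of $t_i$, weighted to have mean $t_i$. Use $t_i$ itself if it is a grid point.
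- In Case II, use $t_i$ itself if it is an endpoint. Otherwise use the $i$th grid point strictly to its left and the $i$th strictly to its right, weighted to have mean $t_i$.
- In Cases III and IV, use point masses at distinct grid points within $C/q$ of the $s_i$.

For each $i$, also reserve a block of $N+1$ consecutive grid points within $c_1/T$ of $s_i$, where $N\asymp c_1q/T$. The blocks can be taken disjoint from each other and from all the supports above. Indeed, cut $5m$ candidate blocks from the available points. At most $2m$ of them meet the supports, and at most $2m$ meet blocks chosen earlier.

In Steps 2–4, fix $i$ and drop it from the notation. We approximate $g=\psi_{1,t}$ using only the grid points assigned to $i$. For $\tau\in[\underline\tau,\overline\tau]$ with $|\tau-s|\le1/T$, we have

$$\psi_{\sigma,\tau}(y)\le Cg(y)\quad(|y|\le2T),\qquad g(y-\theta)g(\theta)\le g(y)\quad(y,\theta\in\mathbb R). \tag{S9}$$

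The first bound follows from $\rho_\tau(y)/\sigma\ge\rho_t(y)-2$ in Cases I–III, and from $\rho_\tau(y)/\sigma\ge2|y|$ in Case IV. Its constant does not depend on $C_1$ or $c_1$. The second follows from subadditivity of $\rho_t$.

**Step 2. A positive remainder.** Define

$$Q(x)=\frac{(s+x)(1-s-x)}{s(1-s)},\qquad\mathcal L=Q\Big(\sigma\frac{d}{dy}\Big),\qquad a(\tau)=\frac{\tau(1-\tau)}{s(1-s)}.$$

Differentiation in the sense of distributions gives

$$\mathcal L\psi_{\sigma,\tau}=a(\tau)\delta_0+r_\tau,\qquad r_\tau(y)=Q\big(1(y<0)-\tau\big)\psi_{\sigma,\tau}(y),$$

$$\mathcal Lg=\sigma^2a(t)\delta_0+\chi g,\qquad\chi(y)=Q\big(\sigma\{1(y<0)-t\}\big).$$

Since $Q(-s)=Q(1-s)=0$, we have $|r_\tau|\le C|\tau-s|\psi_{\sigma,\tau}$ and $\mathcal L\psi_{\sigma,s}=\delta_0$. In particular, $h=\psi_{\sigma,s}*\mathcal Lh$ and

$$\|h\|_1\le\|\mathcal Lh\|_1 \tag{S10}$$

whenever $h$ and $\mathcal Lh$ are integrable functions.

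In Cases I–III, the two values of $\chi$ are $\epsilon(1-t+\sigma t)/(1-t)$ and $\epsilon\{t+\sigma(1-t)\}/t$. In Case IV they are positive constants. Thus $\chi\asymp\epsilon$ in all cases.

Put $\bar\psi=\sum\pi_j\psi_{\sigma,\tau_j}$ and $\bar r=\sum\pi_jr_{\tau_j}$. For $|y|\le T$ and $|\tau-s|\le1/T$, the first bound in (S9) gives $|\partial_\tau r_\tau(y)|\le Cg(y)$ and $|\partial_\tau^2r_\tau(y)|\le CTg(y)$. Since $r_s=0$, Taylor's formula and (S8) yield

$$|\bar r|\le CT\min(\eta_q,1/q)\,g\quad\text{on }[-T,T].$$

Let $b=\sigma^2a(t)/\sum\pi_ja(\tau_j)$, so that $b\asymp1$. The point masses cancel in

$$v=\mathcal L(g-b\bar\psi)=\chi g-b\bar r.$$

Taking $C_1$ large in Cases I–III, or $T$ large in Case IV, we obtain

$$c\epsilon g\le v\le C\epsilon g\quad\text{on }[-T,T]. \tag{S11}$$

**Step 3. A continuous mixture with varying asymmetry.** Put $\delta=2T/N$ and $\vartheta_l=-T+l\delta$ for $l=0,\dots,N$. Let $\tau(\cdot)$ be the increasing affine map that sends these nodes to the reserved block. On $[-T,T]$ it satisfies $|\tau(\theta)-s|\le c_1/T$ and $|\tau'|\le T^{-2}$.

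Consider the equation

$$a(\tau(y))u(y)+\int_{-T}^Tr_{\tau(\theta)}(y-\theta)u(\theta)\,d\theta=v(y),\qquad|y|\le T. \tag{S12}$$

By (S9), $|r_{\tau(\theta)}(y-\theta)|g(\theta)\le Cc_1T^{-1}g(y)$. The integral operator therefore has norm at most $Cc_1$ with respect to the norm $\sup_{[-T,T]}|u|/g$.

For small $c_1$, a Neumann series gives a solution $u$ that differs from $v/a(\tau(\cdot))$ by at most $Cc_1\epsilon g$. By (S11), we may fix $c_1$ so small that $0\le u\le C\epsilon g$. Define

$$\tilde g=b\bar\psi+\int_{-T}^T\psi_{\sigma,\tau(\theta)}(\cdot-\theta)u(\theta)\,d\theta.$$

By (S12), $\mathcal L(g-\tilde g)$ is a function that vanishes on $[-T,T]$. Outside this interval it is bounded in absolute value by $C(g+\tilde g)\le C\exp(-c|y|)$, because all the kernels and $u$ have uniform exponential bounds. Hence (S10) gives

$$\|g-\tilde g\|_1\le C\exp(-cT). \tag{S13}$$

**Step 4. Discretization.** Let $h_l$ be the piecewise linear hat functions at the nodes $\vartheta_l$. Put $u_l=\int_{-T}^Th_lu\ge0$ and

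$$\hat g=b\bar\psi+\sum_{l=0}^Nu_l\,\psi_{\sigma,\tau(\vartheta_l)}(\cdot-\vartheta_l).$$

Fix $|y|\le T$ and let $\Psi(\theta)=\psi_{\sigma,\tau(\theta)}(y-\theta)$. Then $\hat g(y)-\tilde g(y)$ is the integral against $u$ of the error in the linear interpolation of $\Psi$.

The function $\Psi$ is continuous. Away from $\theta=y$, the first two derivatives of $\log\Psi$ are bounded, so $|\Psi'|+|\Psi''|\le Cg(y-\theta)$. Also $\delta\le CT^2/q\le1$. The interpolation error is thus at most $C\delta g(y-\theta)$ on the cell containing $y$, and at most $C\delta^2g(y-\theta)$ on all other cells. By (S9),

$$|\hat g(y)-\tilde g(y)|\le C\epsilon T\delta^2g(y)\le Eg(y),\qquad E=CT^6e_q.$$

On $[-T,T]$ it follows that

$$(\sqrt{\hat g}-\sqrt g)^2\le\min\{(\hat g-g)^2/g,\ |\hat g-g|\}\le4E^2g+2|g-\tilde g|.$$

Since $u_l\le C\delta g(\vartheta_l)$, we also have $\hat g(y)\le C\exp(-c|y|)$ on $\mathbb R$. Together with (S13), this gives

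$$\|\sqrt{\hat g}-\sqrt g\|_2\le CT^6e_q+C\exp(-cT).$$

**Step 5. Combining the components.** Let $\hat f=\sum_iw_i^0\hat g_i(\cdot-z_i)$. By joint convexity of $(x,y)\mapsto(\sqrt x-\sqrt y)^2$, the last bound also holds for $\|\sqrt{\hat f}-\sqrt{f_0}\|_2$. Normalizing $\hat f$ at most doubles this distance.

All components have the same scale, and no grid point is used twice. Give the unused grid points weight zero and intercept zero. The resulting density belongs to $\mathscr F_q$ and has the required properties. ∎

### S3. Proof of Theorem 2

We use the following standard result. Let $\Lambda=f_0(Y-\boldsymbol x^\top\boldsymbol\beta_0)/f(Y-\boldsymbol x^\top\boldsymbol\beta)$. Suppose that $\varepsilon_n\le\bar\varepsilon_n\to0$, that $n\varepsilon_n^2\to\infty$, and that

$$\Pi\{E_0\log\Lambda\le\varepsilon_n^2,\ E_0\log^2\Lambda\le\varepsilon_n^2\}\ge\exp(-n\varepsilon_n^2). \tag{S14}$$

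Let $\mathcal P_n$ be parameter sets with $\Pi(\mathcal P_n^c)\lesssim\exp(-5n\varepsilon_n^2)$ whose Hellinger $\bar\varepsilon_n$-packing numbers are at most $\exp(Cn\bar\varepsilon_n^2)$. Then $\Pi_n(\mathcal P_n^c)\to0$, by Lemma 8.1 of Ghosal, Ghosh, and van der Vaart (2000) and Fubini's theorem. Moreover, $\Pi_n(D>M\bar\varepsilon_n)\to0$ for large $M$, by Theorem 2.1 of Ghosal and van der Vaart (2001).

We also use the bound

$$\|\psi_{\sigma,\tau}(\cdot-\theta)-\psi_{\sigma',\tau}(\cdot-\theta')\|_1\le|\theta-\theta'|/\sigma+2|\log(\sigma/\sigma')|, \tag{S15}$$

which follows by differentiating in $\theta$ and $\log\sigma$.

**Prior mass.** Since $e_q\le q^{-2}$, we have $n^{-1/2}\le r_n\lesssim n^{-2/5}$. Let $q_*$ attain the minimum defining $r_n$, let $T$ be a large multiple of $\log n$, and put $q=\lceil T^3\rceil q_*$ and $k=q+1$.

In all four cases, $e_{lq_*}\le e_{q_*}$ for every integer $l\ge1$. Thus $e_q\le r_n$ and $k\lesssim nr_n^2\log^3n=o(n)$. Theorem 1(b) gives $f^*\in\mathscr F_q$ with $d_H(f^*,f_0)\lesssim r_n\log^6n$.

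Let $\mathcal B_n$ be the event defined by the following conditions:

- $K=k$, and $\sigma$, the $\theta_j$ and $\boldsymbol\beta$ are within $n^{-3}$ of $\sigma^*$, the $\theta_j^*$ and $\boldsymbol\beta_0$;
- $w_j-w_j^*\in[n^{-3}/2,n^{-3}]$ for all $j$ except one index at which $w_j^*$ is largest.

On $\mathcal B_n$, every weight is at least $n^{-3}/2$. By (D), $\Gamma(\alpha_{j,k})\lesssim k^{b_6}$, while $\Gamma(\sum_j\alpha_{j,k})\ge1/2$. The Dirichlet density is therefore at least $\exp(-Ck\log n)$ on this event. With (A)–(C) and (E), we obtain

$$\Pi(\mathcal B_n)\ge\exp\{-Ck(\log n)^{\max(1,b_8)}\}.$$

On $\mathcal B_n$, (S15) gives $D\lesssim r_n\log^6n$. The bounds on the scale and the intercepts give $\log\Lambda\le C(\log n+|Y|)$.

For $u>0$, both $u\log u-u+1$ and $u\log^2u$ are at most $C(1+\log_+u)^2(\sqrt u-1)^2$. Apply this with $u=\Lambda$ and integrate under the model law. Split the region $\{\Lambda>1\}$ at $|Y|=C'\log n$, and use $(\sqrt\Lambda-1)^2\le\Lambda$ on its outer part. Since $Y$ has exponential tails under the true law, for large $C'$ we get

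$$\max(E_0\log\Lambda,\ E_0\log^2\Lambda)\lesssim D^2\log^2n+n^{-2}.$$

Hence (S14) holds with $\varepsilon_n=r_n(\log n)^{\kappa_1}$ for large $\kappa_1$.

**Sieve.** Put $k_n=\lceil6n\varepsilon_n^2/b_5\rceil$ and

$$\mathcal P_n=\{K\le k_n,\ \max_j|\theta_j|\le n^{2/b_{10}},\ n^{-2/b_2}\le\sigma\le\exp(n^2)\}.$$

By (A), (C) and (E),

$$\Pi(\mathcal P_n^c)\lesssim\exp(-b_5k_n)+k_n\exp(-cn^2)\lesssim\exp(-5n\varepsilon_n^2).$$

By (S15), an $L_1$-cover of radius $1/n$ requires only polynomially many values for each weight, each intercept, each coordinate of $\boldsymbol\beta$, and $\log\sigma$. Its logarithmic size is therefore $O(k_n\log n)$. The packing condition holds with $\bar\varepsilon_n=\varepsilon_n\sqrt{\log n}$, and the first two bounds in (3) follow.

**Lower bound on $D$.** The class $\mathscr F_q$ is invariant under translations. Applying Theorem 1(a) for each value of $\boldsymbol x$ shows that every parameter with $e_{K-1}>0$ satisfies

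$$D\ge c\,e_{K-1}\{\log(3/e_{K-1})\}^{-C}. \tag{S16}$$

If $e_{K-1}\le n^{-1/2}$, the third bound in (3) is immediate. Otherwise it follows from (S16) and the first bound, after increasing $\kappa$. ∎

### S4. Proofs of Theorems 3 and 4

We use Theorem XVII(B) in Chapter V of Cassels (1957), in the form quoted by Bugeaud and Laurent (2005, proof of Lemma 3). There is a constant $\kappa_m>0$ with the following property. Let $\boldsymbol\xi,\boldsymbol\phi\in\mathbb R^m$, $X>1$ and $Z>0$, and suppose that

$$\|\boldsymbol h^\top\boldsymbol\phi\|_{\mathbb Z}\le\kappa_m^{-1}\max\{X\|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z},\ Z|\boldsymbol h|\}\quad\text{for all }\boldsymbol h\in\mathbb Z^m. \tag{S17}$$

Then some integer $x$ satisfies $|x|\le X$ and $\|x\boldsymbol\xi+\boldsymbol\phi\|_{\mathbb Z}\le Z$. The next lemma adapts their Lemma 3 to allow rational relations.

**Lemma S1.** *Let $N\ge2$ be an integer and let $H>0$. Suppose that $\|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}\ge\kappa_m/N$ whenever $\boldsymbol h\in\mathbb Z^m$, $|\boldsymbol h|\le H$ and $\boldsymbol h^\top\boldsymbol\xi\notin\mathbb Z$. Then $\|q\boldsymbol\xi\|_{\mathbb Z}\le\kappa_m/H$ for some integer $q\in[N,3N]$.*

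*Proof.* Take $\boldsymbol\phi=2N\boldsymbol\xi$, $X=N$ and $Z=\kappa_m/H$. If $\boldsymbol h^\top\boldsymbol\xi\in\mathbb Z$, the left side of (S17) is zero. Otherwise the right side is at least one. Put $q=2N+x$. ∎

**Proof of Theorem 3(a).** Put $s=4+1/\omega$, so that $\gamma=s/(2s+1)$.

Suppose first that $\omega<\infty$, and let $v>\omega$. Then $\|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}\ge c|\boldsymbol h|^{-v}$ whenever $\boldsymbol h^\top\boldsymbol\xi\notin\mathbb Z$. Lemma S1, with $H$ a small multiple of $N^{1/v}$, gives $q\in[N,3N]$ with $e_q\lesssim N^{-4-1/v}$. If $\omega=\infty$, we use $e_N\le N^{-4}$ instead.

Take $N\asymp n^{1/(2s+1)}$, and let $v\downarrow\omega$ when $\omega$ is finite. In both cases $r_n\le n^{-\gamma+o(1)}$. Theorem 2 gives the upper bound on $D$. It also shows that, with posterior probability tending to one,

$$K\le n^{1/(2s+1)+o(1)}, \tag{S18}$$

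where the $o(1)$ term is deterministic.

For the lower bound, let $0<v<\omega$. There is a sequence of integer vectors $\boldsymbol h$ with $|\boldsymbol h|\to\infty$ and

$$0<\delta:=\|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}\le|\boldsymbol h|^{-v}.$$

Put $N=1/(2\delta)$, which tends to infinity. For $1\le q\le N$,

$$q\delta=\|q\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}\le m|\boldsymbol h|\,\|q\boldsymbol\xi\|_{\mathbb Z},$$

and hence

$$e_q\ge\frac{\delta}{m|\boldsymbol h|q^3}\ge cN^{-4-1/v}.$$

Fix a small $u>0$ and consider the sample sizes $n=\lfloor N^{2s+1-u}\rfloor$. By (S18), $\Pi_n(K\le N)\to1$ along this sequence. The right side of (S16) is increasing in $e_{K-1}$, so on the event $K\le N$,

$$D\ge N^{-4-1/v-o(1)}=n^{-(4+1/v)/(2s+1-u)-o(1)}.$$

If $1/v$ is close enough to $1/\omega$ and $u$ is small enough, this eventually exceeds $n^{-\gamma-\epsilon}$. ∎

**Proof of Theorem 3(b).** In $[0,1]^m$, the sets $\{\|q\boldsymbol\xi\|_{\mathbb Z}<\delta\}$ and $\{\|\boldsymbol h^\top\boldsymbol\xi\|_{\mathbb Z}<\delta\}$ have measure at most $(2\delta)^m$ and $2\delta$. The Borel–Cantelli lemma gives (4) almost everywhere.

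Assume (4), and put $s=4+1/m$, so that $N_n=n^{1/(2s+1)}$. Apply Lemma S1 with $N=\lceil N_n\rceil$ and $H$ a small multiple of $N^{1/m}(\log N)^{-2}$. This gives $r_n\lesssim N_n^{-s}\log^2n$. By Theorem 2, with posterior probability tending to one, $q=K-1$ satisfies

$$q\le N_n(\log n)^C,\qquad\max(D,e_q)\le N_n^{-s}(\log n)^C. \tag{S19}$$

The first condition in (4) gives $e_q\ge cq^{-s}\log^{-2}(3q)$. Together with (S19), this implies $q\ge N_n(\log n)^{-C'}$. Together with (S16) and the upper bound on $q$, it implies $D\ge N_n^{-s}(\log n)^{-C'}$. This proves both posterior orders.

Let $S_n$ be the set of integers $q\ge1$ satisfying the bounds on $q$ and $e_q$ in (S19). Then $\Pi_n(K-1\in S_n)\to1$, and each $q\in S_n$ has

$$\|q\boldsymbol\xi\|_{\mathbb Z}=q^4e_q\le N_n^{-1/m}(\log n)^{5C}.$$

For distinct $q,q'\in S_n$, we therefore have $\|(q-q')\boldsymbol\xi\|_{\mathbb Z}\le2N_n^{-1/m}(\log n)^{5C}$. By (4), $|q-q'|\ge N_n(\log n)^{-C''}$ for large $n$. Since $S_n\subset[1,N_n(\log n)^C]$, the bound on its size follows. ∎

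**Proof of Theorem 4.** Here $e_q=q^{-s}$, with $s=4,3,2$ in Cases II, III and IV. Thus $r_n\asymp n^{-s/(2s+1)}$. The last two bounds in (3) show that $K$ has posterior order $n^{1/(2s+1)}$. The first bound in (3) and inequality (S16) then show that $D$ has posterior order $n^{-s/(2s+1)}$. ∎
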